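# Polynomial-Time Fixed Points of ℓ₁-Nonexpansive Maps and Equilibria of Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for stationary mean-field games usually require the population update to contract, and they degenerate as the contraction factor approaches one. We remove this dependence in the ℓ₁ geometry of probability distributions. Our main theorem is a deterministic algorithm that finds an $\varepsilon$-fixed point of any ℓ₁-nonexpansive self-map of $[0,1]^d$ in time polynomial in $d$ and $\log(1/\varepsilon)$. It only needs evaluations of accuracy $\varepsilon/\mathrm{poly}(d,\log(1/\varepsilon))$. We apply it to entropy-regularized games whose damped population update is nonexpansive, either in total variation on the cube or in Wasserstein distance on an ordered state space. An $\varepsilon$-equilibrium can then be computed in time polylogarithmic in $1/\varepsilon$, and learned from $\widetilde O(1/\varepsilon)$ samples, which is optimal in $\varepsilon$ up to logarithms. The main theorem also shows that ARRIVAL is in P.

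## 1. Introduction

Many algorithms for stationary mean-field games (MFG) alternate between a best response and a population update. In the MF-TRPO method of Ocello et al. (2025), the update is
$$\mu\longmapsto(1-\beta)\mu+\beta\,\mu\big(P^{\pi_\mu}_\mu\big)^M,$$
where $\pi_\mu$ is the regularized best response to $\mu$. Their monotonicity assumption makes this map a Euclidean contraction for small $\beta$. They obtain an $\varepsilon$-mean-field Nash equilibrium (MFNE) from $\widetilde O(\varepsilon^{-6})$ samples, with constants that grow as the contraction margin shrinks.

For population dynamics, ℓ₁ is the more natural norm, and a zero margin is a natural case. Every Markov kernel is nonexpansive in ℓ₁. So is every nonlinear update that preserves order and mass, however strong the interaction. In this regime, iteration can require a number of steps polynomial in $1/\varepsilon$, hence exponential in the number of digits requested. We show that a different algorithm runs in polynomial time.

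**Related works.** Contraction underlies the guarantees of Guo et al. (2019), Anahtarci et al. (2023), Yardim et al. (2023) and Akbaş et al. (2026). Some structure is needed, since general Lipschitz stationary MFG are PPAD-complete (Yardim et al., 2024).

For Euclidean contractions, the ellipsoid method removes the polynomial dependence on the margin (Huang et al., 1999). For ℓ₁, the known algorithms with running time polylogarithmic in $1/\varepsilon$ have an exponent that grows with $d$ (Fearnley et al., 2020; Chen et al., 2026). Following Chen et al. (2024), Haslebacher et al. (2025) showed that polynomially many *queries* suffice in every $\ell_p$ norm, but their queries are not known to be efficiently computable. To our knowledge, polynomial *time* in ℓ₁ has remained open.

Haslebacher (2025) reduced the ARRIVAL problem of Dohrau et al. (2017) to ℓ₁ contraction. ARRIVAL lies in NP ∩ coNP, and the best general bound we know of is $2^{O(\sqrt n\log n)}$ (Gärtner et al., 2021).

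**Contributions.**

1. We compute fixed points of ℓ₁-nonexpansive maps in time $\mathrm{poly}(d,\log(1/\varepsilon))$ (Theorem 4.1). Consequently, ARRIVAL is in P (Corollary 4.5).
2. We compute equilibria of nonexpansive MFG with no contraction margin, in time polylogarithmic in the inverse accuracy, the inverse temperature and the mixing time (Theorem 4.4).
3. We learn these equilibria from $\widetilde O(1/\varepsilon)$ reset and step calls (Theorem 5.1).

## 2. Framework

**Notations.** Throughout, $\|\cdot\|$ is the ℓ₁ norm. The state and action spaces have sizes $S$ and $A$, and $\Delta$ is the set of probability vectors on the states. We fix $\gamma\in[0,1)$ and $\eta\in(0,1]$, and write $H=1/(1-\gamma)$.

**Problem formulation.** A population vector $\mu$ determines rewards $r(s,a,\mu)\in[0,1]$ and transitions $P(\cdot|s,a,\mu)$. A policy $\pi$ induces a Markov kernel $P^\pi_\mu$. From an initial law $\xi$, it earns
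$$J(\pi,\mu,\xi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t,\mu)-\eta\log\big(A\,\pi(a_t|s_t)\big)\big].$$
The optimal values lie in $[0,H]$ and solve
$$Q_\mu(s,a)=r(s,a,\mu)+\gamma\sum_{s'}P(s'|s,a,\mu)V_\mu(s'),\qquad V_\mu(s)=\eta\log\frac1A\sum_ae^{Q_\mu(s,a)/\eta}.$$
The best response is $\pi_\mu=\operatorname{softmax}(Q_\mu/\eta)$. Let $K_\mu=P_\mu^{\pi_\mu}$, and let $\lambda_{\pi,\mu}$ be the stationary law of $P^\pi_\mu$. For $M\in\{1,2,\dots,\infty\}$ and $\beta\in(0,1]$, set
$$\Gamma(\mu)=\begin{cases}\mu K_\mu^M&M<\infty,\\ \lambda_{\pi_\mu,\mu}&M=\infty,\end{cases}\qquad U(\mu)=(1-\beta)\mu+\beta\Gamma(\mu).$$

**Interactions with the environment.** In the exact setting, $r$ and $P$ can be evaluated at a rational $\mu$ to accuracy $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. In the sample-based setting, **reset** draws a state from a law $\nu$. The call **step**$(a,\mu)$ then returns a next state and an unbiased reward sample in $[0,1]$.

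**Exploitability.** As in Ocello et al. (2025), define
$$\phi(\pi,\mu)=\max_{\pi'}J(\pi',\lambda_{\pi,\mu},\lambda_{\pi,\mu})-J(\pi,\lambda_{\pi,\mu},\lambda_{\pi,\mu}).$$
We call $(\pi,\mu)$ an **$\varepsilon$-MFNE** if $\phi(\pi,\mu)\le\varepsilon$ and $\|\lambda_{\pi,\mu}-\mu\|^2\le\varepsilon$. The second requirement strengthens their definition.

## 3. Assumptions

The model is defined for $\mu$ in a domain $\mathcal D$, specified in A-2. The algorithm knows the constants below, as well as $M$ and $\beta$.

**A-1.** For some $L\ge1$, the maps $r(s,a,\cdot)$ and $P(\cdot|s,a,\cdot)$ are $L$-Lipschitz on $\mathcal D$.

**A-2.** One of the following holds.

- **(TV)** $\mathcal D=[0,1]^S$, and $\|U(\mu)-U(\mu')\|\le\|\mu-\mu'\|$ on $\mathcal D$.
- **(W)** $\mathcal D=\Delta$, the states are $1,\dots,S$, and $U$ is nonexpansive for
$$W_1(\mu,\mu')=\sum_{j<S}\Big|\sum_{s\le j}(\mu(s)-\mu'(s))\Big|.$$

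For Lipschitz $\Gamma$, the monotonicity assumption of Ocello et al. is equivalent to Euclidean contraction of $U$ for some $\beta$. Assumption A-2 changes the norm and drops the margin. Neither assumption implies the other, and A-2 allows multiple equilibria. Note that (TV) requires the model to accept unnormalized populations.

**Proposition 3.1.** *Suppose that A-1 holds on $[0,1]^S$.*

1. *Suppose that, for some $\theta>0$, every $K_\mu$ has Dobrushin coefficient at most $1-\theta$, and that its rows are $\theta$-Lipschitz in $\mu$. Then (TV) holds with $M=\infty$ and $\beta=1$.*
2. *For finite $M$, (TV) holds for some $\beta$ if and only if $\Gamma(\mu)(s')$ is nondecreasing in $\mu(s)$ whenever $s'\ne s$. One can then take $1/\beta=2+SML(1+H^2/\eta)$.*

The first case is the usual weak-coupling condition, including its boundary. The second has no smallness requirement. For example, take $\gamma=0$ and $M=1$, and let agents choose their next location, paying a cost that increases with its occupancy. Raising $\mu(s)$ can only increase the probability of choosing each other location. Thus (TV) holds at every temperature.

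**A-3.** Every $P^\pi_\mu$ has a unique stationary law. For some $C_0\ge1$ and $\rho\in(0,1)$,
$$\|\xi K_\mu^t-\lambda_{\pi_\mu,\mu}\|\le C_0\rho^t\qquad(\xi\in\Delta,\ \mu\in\mathcal D,\ t\ge0).$$
We write $\Theta=C_0/(1-\rho)$.

**A-4** (sample-based setting only). The reset law satisfies $\min_s\nu(s)\ge\nu_0>0$.

The concentrability assumption of Ocello et al. implies A-4. It ranges over all initial laws, and the discounted occupation measure started at $s$ gives $s$ mass at least $1-\gamma$.

## 4. Exact algorithm

An *$m$-bit oracle* for a map $T$ takes a rational point $x$ and returns a vector within $2^{-m-3}$ of $T(x)$, with $O(m)$ bits per coordinate. Its errors may be adversarial. We cache its answers, so that they define a function.

**Theorem 4.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Let $T:[0,1]^d\to[0,1]^d$ be ℓ₁-nonexpansive, and let $m\ge C\log(2d)$. Using $O(d^7m^8)$ calls to an $m$-bit oracle and $\mathrm{poly}(d,m)$ bit operations, the algorithm returns $x\in[0,1]^d$ with*
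$$\|T(x)-x\|\le Cd^5m^6\,2^{-m}.$$
*If $T$ maps the probability simplex into itself, one can require $x$ to lie in the simplex.*

Thus $m=O(\log(2d/\varepsilon))$ gives an $\varepsilon$-fixed point. If $T$ is a $(1-\tau)$-contraction with fixed point $z$, then $\|x-z\|\le\|T(x)-x\|/\tau$. We can therefore approximate $z$ itself in time $\mathrm{poly}(d,\log(1/(\tau\varepsilon)))$.

The algorithm works with the maps
$$F(x)=x-T(x)+\tau(x-b),\qquad \tau\in(0,1],\quad b\in[0,1]^d.\tag{1}$$
Each has a unique zero $z$, the fixed point of the contraction $(T+\tau b)/(1+\tau)$. For $\|w\|_\infty\le1$, nonexpansiveness gives
$$\langle w,F(x)-F(x')\rangle\ge(1+\tau)\langle w,x-x'\rangle-\|x-x'\|.\tag{2}$$

Here is the idea. Suppose that $F$ averages to zero over some points of a box $I_1\times\dots\times I_d$. Then $z_i\in I_i$ for at least one $i$. Otherwise the vector $w=\operatorname{sign}(x-z)$ would be constant on the box, and (2) would give $\langle w,F(x)\rangle>0$ throughout it.

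We do not know which coordinate is correct, so we refine a grid around all $d$ intervals. On a grid with $k$ points per coordinate, however unevenly spaced, we will find such a box with only $\sqrt k\,\mathrm{poly}(d,m)$ grid points per side. This square root keeps the grids of polynomial size.

We use the parameters
$$D=10^4d^2m^3,\qquad R=4mD,\qquad k=100dmR,\qquad N=20dkm,\qquad\alpha=1+1/D.$$
They satisfy $N\le D^2$ and $R\le k$. We choose $C$ large enough that
$$2^m\ge20dN.\tag{3}$$

**Balancing on a lattice.** Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. Consider a function $f:\mathbb Z^d\to[-2,2]^d$ with two properties:

- **(a)** $\langle w,f(n+u)-f(n)\rangle\le0$ whenever $u\in\mathcal E$ and $\langle w,u\rangle=-\|w\|_\infty$.
- **(b)** $f_i(n)\le0$ if $n_i\le0$, and $f_i(n)\ge0$ if $n_i\ge k$.

Let $\hat f$ be an oracle with $\|\hat f(n)-f(n)\|\le2^{-m-3}$ and rational values of length $\mathrm{poly}(d,m)$. For a finitely supported nonnegative measure $p$, write $pf=\sum_np(n)f(n)$.

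> **Algorithm 1: Balance$(\hat f)$**
>
> Initialize $p=\delta_0$ and $c=0\in\mathbb R^d$.
>
> For each $\kappa=1,2^{-1},\dots,2^{-m}$, repeat the following step while $\|p\hat f+\kappa c\|>\kappa$.
>
> 1. By linear programming, find a probability vector $q$ on $\mathcal E$ minimizing $\|(p*q)\hat f+\kappa(c+\bar q)\|$. Here $*$ is convolution and $\bar q=\sum_uq(u)u$.
> 2. Set $p\leftarrow p*q$ and $c\leftarrow c+\bar q$.
> 3. Replace $p$ by a nonnegative measure on at most $3d+1$ of its atoms. Preserve its mass, the vector $p\hat f$, and the $2d$ numbers $\sum_np(n)\alpha^{\pm n_i}$.
> 4. Round the weights of $p$ and the coordinates of $c$ down to multiples of $4^{-m}$.
>
> **Output:** the restriction of $p$ to $\{n:\|n-c\|_\infty\le R\}$.

Line 3 is a Carathéodory reduction, as in the recombination method of Litterer and Lyons (2012).

**Proposition 4.2.** *Under (a) and (b), Balance stops after at most $N$ steps. Its output $p$ has mass in $[1/2,1]$, is supported in an $\ell_\infty$ ball of radius $R$, and satisfies $\|pf\|\le5dk\,2^{-m}$.*

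**Refining the grids.** For an interval $I$, let $3I$ be the concentric interval of three times its length.

> **Algorithm 2: Localize$(F)$**
>
> Initialize $G_i=\{0,1\}$ for every $i$. Perform $2dm+1$ rounds.
>
> 1. List $G_i$ as $0=g_i(0)<\dots<g_i(k_i)=1$. Put $g_i(j)=0$ for $j<0$ and $g_i(j)=1$ for $j>k_i$. Let $g(n)=(g_i(n_i))_i$.
> 2. Run Balance on $f=F\circ g$, obtaining $p$. Record the barycenter $\sum_np(n)g(n)/\sum_np(n)$.
> 3. Let $I_i$ be the smallest closed interval containing $g_i(n_i)$ for every atom $n$ of $p$.
> 4. For every $i$ with $|I_i|>0$, divide $3I_i$ into $24R$ equal parts. Add to $G_i$ those endpoints that lie in $[0,1]$.
>
> **Output:** the coordinatewise median of the recorded barycenters.

**Proposition 4.3.** *For $F$ as in (1), with an $m$-bit oracle for $T$, the output $y$ of Localize satisfies*
$$\|y-z\|\le12d^2k\,2^{-m}/\tau .$$

This already gives polynomial time. The last layer makes the final residual nearly proportional to the oracle error, which is needed for the optimal sample complexity. It adapts the recursive regularization of Allen-Zhu (2018). Let $\mathcal K$ be the cube, or the simplex when the latter is invariant under $T$.

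> **Algorithm 3: Solve$(T,\mathcal K)$**
>
> Let $b_0$ be a vertex of $\mathcal K$. For $j=0,\dots,m$:
>
> 1. Set $\tau_j=2^{j-m}$ and $F_j(x)=x-T(x)+\tau_j(x-b_j)$.
> 2. Let $y_j$ be an ℓ₁-nearest point of $\mathcal K$ to Localize$(F_j)$.
> 3. Set $b_{j+1}=(b_j+y_j)/2$.
>
> **Output:** $y_m$.

**Consequences.** Applying Solve to the population update gives the following result.

**Theorem 4.4.** *Under A-1, A-2 and A-3, an $\varepsilon$-MFNE can be computed in time polynomial in*
$$S,\quad A,\quad H,\quad \log\frac{L\Theta}{\eta\beta\varepsilon},$$
*and in $M$ when $M$ is finite.*

Regularization changes exploitability by at most $\eta H\log A$. Hence, if the assumptions hold at a temperature of order $\varepsilon/(H\log A)$, the same bound applies to the unregularized game.

In ARRIVAL, each vertex of a directed graph has two outgoing edges. A token moves through the graph, and each vertex sends it along its two edges alternately. The question is whether the token reaches a given destination.

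**Corollary 4.5.** *ARRIVAL is in P.*

## 5. Stochastic approximation

Solve makes only polylogarithmically many queries in $1/\varepsilon$, so we can afford to answer each of them with fresh samples.

**Theorem 5.1.** *Under A-1 to A-4, an $\varepsilon$-MFNE can be learned with probability at least $1-\delta$ from*
$$\frac1\varepsilon\,\mathrm{poly}\Big(S,A,H,L,\Theta,\frac1\eta,\frac1\beta,\frac1{\nu_0},\log\frac1{\varepsilon\delta}\Big)$$
*reset and step calls. The running time is polynomial in this number, and in $M$ when $M$ is finite. For $\delta\le1/3$, any algorithm needs $\Omega(1/\varepsilon)$ calls, even with one state and two actions.*

**Corollary 5.2.** *Let $T$ be an ℓ₁-nonexpansive self-map of $[0,1]^d$, observed through independent unbiased samples in $[0,1]^d$. With probability at least $1-\delta$, an $\varepsilon$-fixed point can be found with $\varepsilon^{-2}\,\mathrm{poly}(d,\log(1/(\varepsilon\delta)))$ samples and operations.*

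For comparison, the stochastic Halpern iteration of Bravo and Contreras (2024) uses $\widetilde O(\varepsilon^{-5})$ samples. Their $\Omega(\varepsilon^{-3})$ lower bound concerns a restricted class of algorithms, with dimension allowed to grow with $1/\varepsilon$.

## 6. Conclusion

Nonexpansiveness in ℓ₁ is enough for polynomial-time computation and for learning at the optimal rate in $\varepsilon$. The polynomial degrees are large, and we make no claim of practical efficiency.

The proof uses the freedom to choose a separate grid in each coordinate. It therefore does not cover the $\ell_\infty$ norm. Nor does it cover maps that are nonexpansive in total variation on the simplex but come with no nonexpansive extension to the cube. We leave both cases open.

# Appendix

Appendix A proves the results of Section 4, and Appendix B those of Section 5. Appendix C contains the estimates on regularized MDPs and the proof of Proposition 3.1.

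## A. Exact algorithms

### A.1. Proof of Proposition 4.2

The mass of $p$ never exceeds one, and $\|\hat f(n)\|\le3d$ for all $n$. A *phase* consists of the steps made with one value of $\kappa$. Write $v=p\hat f+\kappa c$.

**Step 1: each step reduces $\|v\|$ by at least $\kappa/2$.** Suppose $\|v\|>\kappa$. For $u\in\mathcal E$, put
$$v_u=\sum_np(n)\hat f(n+u)+\kappa(c+u).$$
By the minimax theorem, the value of the program in line 1 is
$$\min_q\Big\|\sum_uq(u)v_u\Big\|=\max_{\|w\|_\infty\le1}\ \min_{u\in\mathcal E}\ \langle w,v_u\rangle.$$
Given $w$, choose $u$ with $\langle w,u\rangle=-\|w\|_\infty$. By (a), the oracle accuracy and $\kappa\ge2^{-m}$,
$$\langle w,v_u\rangle\le\|w\|_\infty\big(\|v\|+2\cdot2^{-m-3}-\kappa\big)\le\|w\|_\infty\big(\|v\|-\tfrac34\kappa\big)\le\|v\|-\tfrac34\kappa.$$
So line 2 reduces $\|v\|$ by at least $3\kappa/4$. Line 3 leaves $v$ unchanged. By (3), line 4 changes it by at most
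$$\big((3d+1)\,3d+d\big)4^{-m}\le13d^2\,4^{-m}\le\kappa/4.$$

**Step 2: $p$ stays concentrated around $c$.** Let $\omega=\ln\alpha\in[1/(2D),1/D]$, and define
$$Z_i^\pm=\sum_np(n)e^{\pm\omega(n_i-c_i)}.$$
Initially $Z_i^\pm=1$. Line 2 multiplies $Z_i^\pm$ by
$$\sum_uq(u)e^{\pm\omega(u_i-\bar q_i)}\le e^{\omega^2/2},$$
by Hoeffding's lemma, since $u_i\in[-1,1]$. Line 3 preserves $Z_i^\pm$. Line 4 multiplies it by at most $e^{\omega4^{-m}}$.

We have $N\omega^2\le1$ and $N4^{-m}\le1/2$. Hence $Z_i^\pm\le e$ during the first $N$ steps. Since $\omega R\ge2m$, Markov's inequality gives, during those steps,
$$p\{n:\|n-c\|_\infty>R\}\le2d\,e^{1-2m}\le6d\,4^{-m}.\tag{4}$$

**Step 3: each phase has at most $10dk$ steps.** The first phase starts with $\|v\|\le3d$ and $\kappa=1$, so it has at most $6d$ steps.

Suppose that a phase ends within the first $N$ steps. At that time $\|v\|\le\kappa$, and we claim that
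$$\|c\|_\infty\le3k.\tag{5}$$
If $c_i>3k$, every atom within distance $R$ of $c$ has $n_i\ge k$. By (b), (4) and (3),
$$(p\hat f)_i\ge-12d\,4^{-m}-2^{-m-3}\ge-\kappa.$$
Then $v_i>(3k-1)\kappa>\kappa$, a contradiction. The case $c_i<-3k$ is symmetric. This proves (5).

The next phase has parameter $\kappa'=\kappa/2$ and starts with
$$\|p\hat f+\kappa'c\|\le\kappa+\kappa'\|c\|\le(2+3dk)\kappa'\le5dk\,\kappa'.$$
By Step 1, it ends after at most $10dk$ steps. Since $10dk(m+1)\le N$, this induction covers all $m+1$ phases.

**Step 4: the output.** At termination, (5) gives $\|p\hat f\|\le(1+3dk)2^{-m}$. Replacing $\hat f$ by $f$ costs at most $2^{-m-3}$. By (4), discarding the distant atoms costs at most $12d^24^{-m}\le2^{-m-2}$. The total is at most $5dk\,2^{-m}$.

The mass lost through rounding and discarding is at most $(4dN+6d)4^{-m}\le1/2$. ∎

### A.2. Proof of Proposition 4.3

**Step 1: Balance applies in every round.** A round adds at most $25R$ points to each grid. Thus
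$$|G_i|\le2+25R(2dm+1)\le k.$$
The map $F$ takes values in $[-2,2]^d$. Its $i$-th coordinate is nonpositive when $x_i=0$ and nonnegative when $x_i=1$. This gives (b).

For $u\in\mathcal E$, we have $g(n+u)=g(n)+hu$ for some $h\ge0$. If $\|w\|_\infty=1=-\langle w,u\rangle$, then (2) yields
$$\langle w,f(n)-f(n+u)\rangle\ge(1+\tau)h-h\ge0.$$
By homogeneity in $w$, this gives (a), whatever the spacing of the grids.

Proposition 4.2 therefore applies. In particular, each interval $I_i$ contains at most $2R+1$ points of the grid used in its round.

**Step 2: most rounds are good.** Call coordinate $i$ *bad* in a round if $z_i\in I_i$ and $|I_i|>2^{-m}$. Call a round *good* if it has no bad coordinate.

Suppose that $i$ is bad in two rounds, with interval $I$ in the earlier one and $I'$ in the later one. We claim that $|I'|<|I|/2$.

Otherwise $I'$ contains a closed interval of length $|I|/2$ that contains $z_i$. Since $z_i\in I$, this interval lies in $3I\cap[0,1]$. The earlier round filled that set with grid points at spacing $|I|/(8R)$. So $I'$ contains at least $4R>2R+1$ grid points, contradicting Step 1.

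The $j$-th time that $i$ is bad, we thus have $2^{-m}<|I_i|\le2^{1-j}$. Each coordinate is therefore bad at most $m$ times, and at least $dm+1$ of the $2dm+1$ rounds are good.

**Step 3: good rounds locate $z$.** Fix a good round. Put $w_i=1$ if $I_i$ lies strictly to the right of $z_i$, and $w_i=-1$ otherwise. For $x\in\prod_iI_i$, the product $w_i(x_i-z_i)$ can be negative only if $z_i\in I_i$. In that case $|x_i-z_i|\le2^{-m}$. Hence
$$\langle w,x-z\rangle\ge\|x-z\|-2d\,2^{-m}.$$
Since $F(z)=0$, inequality (2) gives
$$\langle w,F(x)\rangle\ge\tau\|x-z\|-4d\,2^{-m}.$$
Summing against $p$ and using Proposition 4.2,
$$\tau\sum_np(n)\|g(n)-z\|\le\|pf\|+4d\,2^{-m}\le6dk\,2^{-m}.$$
The mass of $p$ is at least $1/2$, so the recorded barycenter is within $12dk\,2^{-m}/\tau$ of $z$.

This holds in a strict majority of the rounds. Each coordinate of the median is therefore within $12dk\,2^{-m}/\tau$ of the corresponding coordinate of $z$. Summing over coordinates proves the proposition. ∎

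### A.3. Proof of Theorem 4.1

**Step 1: accuracy.** Let $z_j$ be the zero of $F_j$, and put $\zeta=24d^2k\,2^{-m}$. Since $b_j\in\mathcal K$, the contraction $(T+\tau_jb_j)/(1+\tau_j)$ preserves $\mathcal K$, so $z_j\in\mathcal K$. Projection onto $\mathcal K$ at most doubles the distance to $z_j$. Proposition 4.3 then gives
$$\|y_j-z_j\|\le\zeta/\tau_j.$$

Taking $w=\operatorname{sign}(x-z_j)$ in (2) shows that $\|F_j(x)\|\ge\tau_j\|x-z_j\|$. By construction,
$$F_{j+1}(x)=F_j(x)+\tau_j(x-y_j).$$
Consequently,
$$\|z_{j+1}-z_j\|\le\frac{\|F_{j+1}(z_j)\|}{\tau_{j+1}}\le\frac\zeta{\tau_{j+1}}=\frac\zeta{\tau_j}-\frac\zeta{\tau_{j+1}}.$$
Telescoping gives $\|y_m-z_j\|\le\zeta/\tau_j$, and hence $\|y_m-y_j\|\le2\zeta/\tau_j$. Finally,
$$y_m-T(y_m)=F_m(y_m)-\tau_0(y_m-b_0)-\sum_{j<m}\tau_j(y_m-y_j).$$
Since $F_m$ is 3-Lipschitz and $\tau_m=1$,
$$\|y_m-T(y_m)\|\le3\zeta+d\,2^{-m}+2m\zeta=O(d^5m^62^{-m}).$$

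**Step 2: queries.** Solve makes $(m+1)(2dm+1)$ calls to Balance. Each has at most $N=O(d^4m^6)$ steps, and each step queries at most $2d(3d+1)$ points. The total is $O(d^7m^8)$.

**Step 3: bit complexity.** All stored numbers have polynomial length.

- After $t$ rounds of Localize, the grid points are multiples of $(8R)^{-t}$ in $[0,1]$.
- At the start of each step of Balance, the weights and the center are multiples of $4^{-m}$. The atoms and the center have coordinates of size $O(N)$, so each $\alpha^{\pm n_i}$ has $O(N\log D)$ bits.
- The output of Localize therefore has polynomial length, with a bound independent of its anchor $b_j$. Each anchor is a dyadic combination of $b_0$ and at most $m$ projected outputs.

Lines 1 and 3 of Balance, and the projection in Solve, are thus linear programs of polynomial size. In line 3, a basic feasible solution of the $3d+1$ equalities has at most $3d+1$ nonzero weights. Such solutions can be computed in polynomial time (Grötschel et al., 1988). ∎

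### A.4. Proof of Theorem 4.4

Choose a rational $\epsilon>0$ within a factor two of the largest value satisfying
$$\frac H{\eta}\Big(1+\frac{2LH^2\Theta}{\eta}\Big)^2\epsilon^2\le\varepsilon.\tag{6}$$
By Lemma C.2, it suffices to find $\mu\in\Delta$ and $\hat Q$ such that
$$\|\Gamma(\mu)-\mu\|\le\epsilon,\qquad\|\hat Q-Q_\mu\|_\infty\le\epsilon.$$

**Case (TV).** Let $T=\min(U,1)$, coordinatewise. This is a nonexpansive self-map of $[0,1]^S$. It agrees with $U$ on $\Delta$ and preserves $\Delta$. Theorem 4.1 finds $\mu\in\Delta$ with $\|U(\mu)-\mu\|\le\beta\epsilon$, which is the first requirement.

**Case (W).** We may assume $S\ge2$. Let $\mathsf c(\mu)=(\sum_{s\le j}\mu(s))_{j<S}$. This is an isometry from $(\Delta,W_1)$ onto the nondecreasing vectors of $[0,1]^{S-1}$. Sorting the coordinates of a vector is ℓ₁-nonexpansive. So
$$T=\mathsf c\circ U\circ\mathsf c^{-1}\circ\operatorname{sort}$$
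is a nonexpansive self-map of the cube.

Find $x$ with $\|T(x)-x\|\le\beta\epsilon/2$, and put $\mu=\mathsf c^{-1}(\operatorname{sort}x)$. Since $T(x)$ is already sorted,
$$\|U(\mu)-\mu\|\le2W_1(U(\mu),\mu)=2\|T(x)-\operatorname{sort}x\|\le\beta\epsilon.$$

In both cases, an error in $\Gamma$ causes an error at most $S$ times as large in $T$. Lemma C.1 supplies the $m$-bit oracle and the final table $\hat Q$ within the stated time. ∎

### A.5. Proof of Corollary 4.5

The reduction is due to Haslebacher (2025); we include a proof. Make the destination a terminal, and merge all vertices with no path to it into a second terminal. Let $\mathcal V$ be the set of the other $n$ vertices. We may assume that the origin $o$ lies in $\mathcal V$.

A vertex visited $x$ times uses each outgoing edge at least $\lfloor x/2\rfloor$ times. By induction on the distance to a terminal, every vertex is visited fewer than $B=2^{n+1}$ times. In particular, the token reaches a terminal. Let $x^\circ\in\mathbb R_+^{\mathcal V}$ be its vector of visit counts.

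Let $s_0(u)$ and $s_1(u)$ be the first and second successors of $u$. Let $h_0$ and $h_1$ interpolate $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$ linearly between integers. Both are nondecreasing, and $h_0(t)+h_1(t)=t$. For every vertex $v$, including the terminals, define
$$\Phi_v(x)=\mathbf 1_{v=o}+\sum_{u\in\mathcal V}\ \sum_{i:\,s_i(u)=v}h_i(x_u),\qquad x\in\mathbb R_+^{\mathcal V}.$$
The map $\Phi$ is order preserving and ℓ₁-nonexpansive, and $\sum_v\Phi_v(x)=1+\|x\|$. We have $\Phi_{\mathcal V}(x^\circ)=x^\circ$, and $\Phi(x^\circ)$ vanishes at the terminal that is not reached.

Let $\tau=1/(4nB)$, and let $z$ be the fixed point of $(1-\tau)\Phi_{\mathcal V}$. Iterating from zero shows that $z\le x^\circ$. So $\Phi(z)$ also vanishes at the terminal that is not reached. At the other terminal, it equals
$$1-\frac{\tau}{1-\tau}\|z\|\ge\frac12.$$
An approximation of $z$ within $1/8$ therefore decides the instance.

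Finally, $z/B$ is the fixed point of the $(1-\tau)$-contraction
$$x\mapsto\min\{1,(1-\tau)\Phi_{\mathcal V}(Bx)/B\}$$
of $[0,1]^n$. Theorem 4.1 achieves residual $\tau/(8B)$ with $m=O(n)$, and this suffices. ∎

## B. Sample-based algorithms

For a target residual $\epsilon'$, take the smallest $m$ allowed by Theorem 4.1 whose error bound is at most $\epsilon'$. Then
$$2^m\le\mathrm{poly}(d,\log(1/\epsilon'))/\epsilon',\tag{7}$$
and the number of queries is at most $q_0=\mathrm{poly}(d,\log(1/\epsilon'))$.

We answer each query with fresh samples and conditional failure probability at most $\delta'=\delta/(q_0+1)$. We stop the algorithm if it exceeds its query or time bound. A union bound then applies, although the queries are adaptive.

**Proof of Corollary 5.2.** By Hoeffding's inequality, an average of $O(d^24^m\log(2d/\delta'))$ samples answers one query. The result follows from (7). ∎

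**Proof of Theorem 5.1.** Follow the proof of Theorem 4.4. To answer a query at $\mu$, repeatedly reset and take one step with a uniformly random action. By the Chernoff and Hoeffding inequalities,
$$O\Big(\frac{A\,(S+\log(SA/\delta'))}{\nu_0\,\epsilon_0^2}\Big)$$
calls estimate every reward and every transition row within $\epsilon_0$, with probability at least $1-\delta'$.

By Lemma C.1, it suffices to take $\epsilon_0$ of order $\eta2^{-m}/(S^2\Theta H^2)$. One further estimate gives $\hat Q$. By (6) and (7), $\epsilon_0^{-2}$ is at most $\varepsilon^{-1}$ times a polynomial of the stated form. This proves the upper bound.

For the lower bound, take one state, $\gamma=0$ and $\eta=1$. Give the two actions Bernoulli rewards with means $1/2$ and $1/2\pm4\sqrt\varepsilon$, where $\varepsilon\le1/256$. Both games satisfy all the assumptions.

The optimal probability of the second action differs from $1/2$ by at least $0.8\sqrt\varepsilon$, with the corresponding sign. Exploitability equals the KL divergence to the optimal policy. By Pinsker's inequality, an $\varepsilon$-MFNE estimates that probability within $\sqrt{\varepsilon/2}<0.8\sqrt\varepsilon$, and so identifies the sign.

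Each call contributes $O(\varepsilon)$ to the KL divergence between the two experiments. Identifying the sign with probability $2/3$ therefore takes $\Omega(1/\varepsilon)$ calls. ∎

## C. Technical lemmata

We use three standard estimates.

**(E1)** If two MDPs have rewards and transition rows within $\epsilon$ of each other, then $\|Q-Q'\|_\infty\le H^2\epsilon$. Indeed, the Bellman equations give
$$\|Q-Q'\|_\infty\le(1+\gamma H)\epsilon+\gamma\|Q-Q'\|_\infty,\qquad 1+\gamma H=H.$$

**(E2)** If two vectors of logits differ by at most $a$ in $\ell_\infty$, their softmax laws have KL divergence at most $a^2/2$, by Hoeffding's lemma. Their ℓ₁ distance is at most $a$, by Pinsker's inequality.

**(E3)** Under A-3, $\sum_{t\ge0}\|\sigma K_\mu^t\|\le\Theta\|\sigma\|$ for every vector $\sigma$ with zero sum. To see this, write $\sigma=\frac12\|\sigma\|(\xi-\xi')$ with $\xi,\xi'\in\Delta$. Telescoping then gives
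$$\|\xi-\lambda_{\pi_\mu,\mu}\|\le\Theta\|\xi K_\mu^j-\xi\|\qquad(\xi\in\Delta,\ j\ge1).\tag{8}$$

**Lemma C.1.** *Suppose we have a model whose rewards and transition rows are within $\epsilon_0$ of those at $\mu\in\mathcal D$. Then we can compute $Q_\mu$ within $2H^2\epsilon_0$ in $\ell_\infty$, and $\Gamma(\mu)$ within $4S\Theta H^2\epsilon_0/\eta$ in ℓ₁. The time is polynomial in the input length, $H$, $\log(1/(\eta\epsilon_0))$, and $M$ when it is finite.*

*Proof.* Run soft value iteration on the given model to accuracy $\epsilon_0$. This takes $O(H\log(H/\epsilon_0))$ iterations at polynomial precision; the largest logit is subtracted before exponentiating. The first claim follows from (E1).

Compute a rational stochastic matrix $\hat K$ whose rows are within $\epsilon_0$ of those of the resulting softmax chain. By (E2), its rows are within $\epsilon_1=4H^2\epsilon_0/\eta$ of those of $K_\mu$. For finite $M$,
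$$\mu\hat K^M-\mu K_\mu^M=\sum_{t<M}\mu\hat K^{M-1-t}(\hat K-K_\mu)K_\mu^t.$$
The $t$-th term is a zero-sum vector of norm at most $S\epsilon_1$, multiplied by $K_\mu^t$. Its norm is thus at most $S\epsilon_1C_0\rho^t$, and the sum has norm at most $S\Theta\epsilon_1$.

For $M=\infty$, compute a stationary law of $\hat K$ by linear programming and apply (8) with $j=1$. ∎

**Lemma C.2.** *Let $\mu\in\Delta$ satisfy $\|\Gamma(\mu)-\mu\|\le\epsilon$. Let $\hat\pi=\operatorname{softmax}(\hat Q/\eta)$, where $\|\hat Q-Q_\mu\|_\infty\le\epsilon$. Then*
$$\|\lambda_{\hat\pi,\mu}-\mu\|\le\frac{2\Theta\epsilon}\eta,\qquad \phi(\hat\pi,\mu)\le\frac H{2\eta}\Big(1+\frac{2LH^2\Theta}\eta\Big)^2\epsilon^2.$$

*Proof.* Write $\lambda=\lambda_{\pi_\mu,\mu}$ and $\hat\lambda=\lambda_{\hat\pi,\mu}$. We have $\|\mu-\lambda\|\le\Theta\epsilon$, by (8) if $M$ is finite and directly otherwise. By (E2), $\|\hat\lambda K_\mu-\hat\lambda\|\le\epsilon/\eta$, so (8) gives $\|\hat\lambda-\lambda\|\le\Theta\epsilon/\eta$. This proves the first bound.

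By A-1 and (E1),
$$\|\hat Q-Q_{\hat\lambda}\|_\infty\le(1+2LH^2\Theta/\eta)\,\epsilon.$$
Telescoping the Bellman equation along a trajectory of $P^{\hat\pi}_{\hat\lambda}$ started from $\hat\lambda$ gives
$$\phi(\hat\pi,\mu)=\eta\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\hat\pi(\cdot|s_t)\,\big\|\,\pi_{\hat\lambda}(\cdot|s_t)\big).$$
The second bound now follows from (E2). ∎

**Proof of Proposition 3.1.** In the first case, the stationary laws $\lambda$ and $\lambda'$ of $K_\mu$ and $K_{\mu'}$ satisfy
$$\|\lambda-\lambda'\|\le(1-\theta)\|\lambda-\lambda'\|+\theta\|\mu-\mu'\|,$$
which is the claim.

The second case follows the argument of Crandall and Tartar (1980). For finite $M$, the map $U$ preserves mass. So, for $h\ge0$, the entries of $U(\mu+he_s)-U(\mu)$ sum to $h$. This increment has norm at most $h$ exactly when all its entries are nonnegative.

Its entries outside $s$ are $\beta$ times the corresponding increments of $\Gamma$. This proves necessity.

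For sufficiency, (E1) and (E2) show that $\Gamma$ is Lipschitz with constant $\Lambda=1+SML(1+H^2/\eta)$. With $\beta=1/(1+\Lambda)$, the entry at $s$ is at least $(1-\beta-\beta\Lambda)h=0$. Hence $U$ is nonexpansive along each coordinate. Changing the coordinates one at a time proves (TV). ∎
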